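# Approximating the Multiple Choice Knapsack Problem in Time Nearly Linear in N/ε

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic approximation scheme for the integer Multiple Choice Knapsack Problem with nonnegative integer weights and costs of one sign. For $N$ variables and capacity $b$, it finds a feasible solution of relative error at most $\varepsilon$ in $O((N/\varepsilon)\log(b+2))$ operations, up to factors polylogarithmic in $N/\varepsilon$. The same bound, with $N$ the number of arcs, holds for the single-pair restricted shortest path problem in any directed graph with nonnegative integer data. In both problems the capacity is respected exactly. Under the Strong Exponential Time Hypothesis the exponent of $1/\varepsilon$ cannot be lowered.

## I. Introduction

We study the integer Multiple Choice Knapsack Problem

$$\text{(MCK)}\qquad Z^*=\text{Minimize}\ \sum_{j=1}^N c_jx_j$$

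$$\text{subject to}\quad \sum_{j=1}^N a_jx_j\le b,\qquad \sum_{j\in J_k}x_j=1\quad(k=1,\dots,K),\qquad x_j\in\{0,1\},$$

where $J_1,\dots,J_K$ partition the variables. The data are integers, the weights $a_j$ are nonnegative, and the problem is assumed feasible. The costs are either all nonnegative or all nonpositive, the second case being profit maximization. For $0<\varepsilon\le1$, a solution is *$\varepsilon$-optimal* if it is feasible and costs at most $Z^*+\varepsilon|Z^*|$.

Zemel [17] solved the linear relaxation of (MCK) by converting it into an ordinary linear knapsack problem, and linear time algorithms followed [9], [18]. So multiple choice constraints add nothing to the complexity of the relaxation. The integer problem, for whose sake the relaxation is solved, is less well understood. Lawler's scheme [13] takes $O(N\log N+NK/\varepsilon)$ steps. Bringmann, Fischer and Nakos [5], building on Chan [6], obtain $\tilde O(N+K/\varepsilon^2)$ for nonnegative costs.¹

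The ordinary 0-1 knapsack problem is the case $|J_k|=2$. For it, Chan [6] gives $\tilde O(N^{3/2}/\varepsilon)$. Chen, Lian, Mao and Zhang [7] and Mao [15] give $\tilde O(N+1/\varepsilon^2)$, and [8] replaces the exponent 2 by that of $(\min,+)$-convolution. These last bounds remain preferable to ours when $N$ is large relative to $1/\varepsilon$. A bound of $O(N/\varepsilon)$ is known for subset sum, where profits equal weights [12]. Whether $\tilde O(N/\varepsilon)$ is possible for the 0-1 knapsack problem is listed as open in [7].

With nonnegative costs, (MCK) is a special case of the Restricted Shortest Path Problem (RSP). Here we are given a directed graph with $n$ vertices and $m\ge n-1$ arcs, each arc having a nonnegative integer weight and cost. We seek a cheapest path of weight at most $b$ from a vertex $\sigma$ to a vertex $\tau$. The classical schemes [11], [14] take $\tilde O(mn/\varepsilon)$ steps. The faster algorithms of [3], [4] treat all destinations at once, but may exceed the capacity by a factor $1+\varepsilon$. Ashvinkumar [2] has recently given a deterministic approximation algorithm for directed graphs that is nearly linear in $m$, so we claim no priority for that feature alone.

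In this paper we find $\varepsilon$-optimal solutions of (MCK) and (RSP), deterministically, in

$$\tilde O\big((N/\varepsilon)\log(b+2)\big)\qquad\text{and}\qquad \tilde O\big((m/\varepsilon)\log(b+2)\big)\tag{1}$$

operations respectively. To our knowledge these are the first schemes for either problem that are nearly linear in both the size and $1/\varepsilon$. Apart from the factor $\log(b+2)$, the first bound answers the question in [7], and does so for multiple choice sets of any size.

The dependence on $\varepsilon$ is essentially best possible. Under the Strong Exponential Time Hypothesis, subset sum with $K$ numbers $w_k\le b$ and target $b$ cannot be solved in time $b^{1-\delta}2^{o(K)}$ for any $\delta>0$ [1]. Let the set $J_k$ offer the (weight, cost) pairs $(w_k,0)$ and $(0,w_k)$, and take $\varepsilon=1/(Kb+1)$. An $\varepsilon$-optimal solution is then optimal and decides the subset sum instance. The hypothesis therefore excludes time $N^{O(1)}\varepsilon^{-(1-\delta)}\log^{O(1)}b$ for (MCK), and hence for (RSP).

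Our starting point is a pair of facts used in [17]: only the lower convex boundary of each set matters to the relaxation, and at most one set is fractional. We prove local versions of these facts for the integer problem. As in interval partitioning [16], our dynamic programs keep one partial solution per cost interval. They select it by a Lagrangian value, of the kind used for paths in [10]. The error of such a program ordinarily grows with the number of stages. We show that it does not grow near a convex corner of the cost-weight curve. We then show that if a knapsack solution is cut in two, capacity can be exchanged between the parts until one of them reaches such a corner. Error is thus incurred once per halving, instead of once per stage. The closest precedent we know is the subset sum technique of keeping both extreme sums in each interval [12].

Section II proves the exchange property. Section III gives the algorithm for (MCK), and Section IV extends it to graphs.

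¹ $\tilde O$ hides factors polylogarithmic in $N/\varepsilon$, or in $m/\varepsilon$ for graphs. Logarithms are to base 2. We count comparisons and arithmetic operations, including rounding. We may assume that $1/\varepsilon$ is a power of 2. The length of every number used is then linear in that of the longest input number plus $\log(N/\varepsilon)$, or $\log(m/\varepsilon)$.

## II. The Exchange

A *point* $x$ has a nonnegative integer weight $a(x)$ and a real cost $c(x)$. Points are added coordinatewise, and we identify variables, partial solutions and walks with their points. The *envelope* of a finite set $X$ of points is the nonincreasing function

$$f_X(t)=\min\{c(x):x\in X,\ a(x)\le t\},\qquad t\in\mathbb R,$$

with $\min\emptyset=+\infty$. The *$\lambda$-value* of $x$ is $c(x)+\lambda a(x)$.

A *$(\lambda,R)$-move* replaces $x$ by a point $x'$ of no greater $\lambda$-value with $|c(x')-c(x)|<R$. A move remains a move when the same point is added to both $x$ and $x'$. Every move satisfies

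$$\mu\,(a(x')-a(x))<R\qquad\text{for }0<\mu\le\lambda.\tag{2}$$

Fix an integer $q\ge7$ and put $\Delta=2q+2$ and $L=q+\log(b+2)$. Throughout this section $H$ is a number with

$$448\Delta\le H\le 2^q.$$

Let $\Gamma(H)$ be the set of pairs $(\lambda,R)$ in which $R$ is a power of 2 with $1\le R\le H/(4\Delta)$, and

$$\lambda=\frac{i\,2^j}{8\Delta R}\quad\text{for integers}\quad 8\Delta R\le i<16\Delta R,\quad -\lceil\log(b+2)\rceil\le j\le3q.$$

Since $\Delta\ge16$, we always have $R\le H/64$. For each such $R$ and each $\mu\in[1/(b+2),2^{3q}]$, some pair $(\lambda,R)\in\Gamma(H)$ satisfies

$$\mu\le\lambda\le\mu\Big(1+\frac1{8\Delta R}\Big).\tag{3}$$

Coarse cost intervals are thus paired with finely spaced multipliers, and fine intervals with coarsely spaced ones. This gives

$$\sum_{(\lambda,R)\in\Gamma(H)}\frac1R=O(q^2L).\tag{4}$$

A *cap* of $X$ consists of a real interval $[t_1,t_2]\subseteq[-1,b+1]$ and a nonincreasing affine function $\ell$ with $\ell(t_i)\le f_X(t_i)$ for $i=1,2$. Its *length* is $t_2-t_1$ and its *height* is $\ell(t_1)-\ell(t_2)$. Its *depth* is the supremum of $\ell-f_X$ on the interval.

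**Proposition 1.** Suppose $X$ has a cap on $[t_1,t_2]$ of length at least 1, height at most $H$ and depth at least $\Delta$. Then there are $(\lambda,R)\in\Gamma(H)$ and a nonempty set $T\subseteq X$ such that

(i) every $x\in T$ has $t_1<a(x)<t_2$ and $c(x)\le f_X(a(x))+1$;

(ii) no $(\lambda,R)$-move leads from $T$ to $X\setminus T$.

*Proof.* Write $f=f_X$, and consider any cap of height $h$ and depth $\delta>0$. Suppose $t$ is in its interval and $\ell(t)>f(t)=c(x)$, where $a(x)\le t$. Then $t<t_2$. Also $a(x)>t_1$, because $c(x)<\ell(t_1)\le f(t_1)$. Hence $\delta$ is the maximum of $\ell(a(x))-c(x)$ over the points with $t_1<a(x)<t_2$. Call such a point *deep* if $\ell(a(x))-c(x)\ge\delta-1$. Since $f\ge f(t_2)\ge\ell(t_2)$ on the interval, we have $\delta\le h$.

Lower the given cap until its depth is exactly $\Delta$. Then repeat the following step for as long as $h>4\Delta$ and some deep point $x$ has weight within $(t_2-t_1)/(4\Delta)$ of an endpoint.

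Replace the interval by the quarter adjacent to that endpoint. Keep the value of $\ell$ at that endpoint, and lower its value at the new endpoint by $\delta$. The new height is $h/4\pm\delta$, which lies in $(0,h/2]$. Since $f$ was at least $\ell-\delta$, we again have a cap. At $a(x)$ the line has dropped by at most $\delta/\Delta\le1$, so the new depth is at least $\delta-2$. Lower the line until the depth is exactly $\delta-2$.

There are at most $q$ steps. From now on $t_1,t_2,\ell,h,\delta$ refer to the final cap. We have $h\ge\delta\ge2$ and $t_2-t_1\ge4^{-q}$, so $\mu=h/(t_2-t_1)$ lies in $[1/(b+2),2^{3q}]$. Let $R$ be the largest power of 2 not exceeding $\max\{1,h/(4\Delta)\}$. We claim that every deep point satisfies

$$\mu(t_2-a(x))\ge R\qquad\text{and}\qquad \ell(t_1)-c(x)\ge R.\tag{5}$$

If $h\le4\Delta$, then $R=1$. Both left sides are at least $\ell(a(x))-c(x)\ge1$, the first because $c(x)\ge\ell(t_2)$. If $h>4\Delta$, the stopping rule makes both $\mu(t_2-a(x))$ and $\mu(a(x)-t_1)$ at least $h/(4\Delta)\ge R$. As $\ell(t_1)-c(x)\ge\mu(a(x)-t_1)$, this proves (5).

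Choose $\lambda$ by (3). Since $h<8\Delta R$, we have $(\lambda-\mu)(t_2-t_1)\le1$. Let $x^*$ attain the depth. Let $T$ consist of the points of $X$ with weight in $(t_1,t_2)$ and $\lambda$-value at most that of $x^*$. The $\mu$-value of a member of $T$ exceeds that of $x^*$ by at most 1. Hence every member is deep, which gives (i).

Consider a move from $x\in T$ to $x'\in X$. By (2) and (5), $a(x')<t_2$. By (5), $c(x')<\ell(t_1)\le f(t_1)$, so $a(x')>t_1$. Thus $x'\in T$. Q.E.D.

The next proposition finds a similar set on one side of any solution that has been cut in two. The set may now have an exit, but only toward substantially higher cost.

**Proposition 2.** Let $X,Y$ be finite sets of points and let $\beta\le b$ be an integer. Suppose $x_0\in X$ and $y_0\in Y$ satisfy $a(x_0+y_0)\le\beta$ and

$$\big(c(x_0)-\min_X c\big)+\big(c(y_0)-\min_Y c\big)\le 3H/4.\tag{6}$$

Then, after possibly interchanging $(X,x_0)$ and $(Y,y_0)$, there are $(\lambda,R)\in\Gamma(H)$, a set $T\subseteq X$ and a point $x_1\in T$ with the following properties.

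(i) Every $x\in T$ has a *partner* $y\in Y$ with

$$a(x+y)\le\beta,\qquad c(x+y)\le c(x_0+y_0)+164\Delta,\qquad c(y)\le c(y_0)+H/8.$$

(ii) If a $(\lambda,R)$-move leads from $T$ to $x'\in X\setminus T$, then $c(x')\ge c(x_1)+H/16$.

*Proof.* Put $f=f_X$ and $g(t)=f_Y(\beta-t)$, so that $g$ is nondecreasing. Put $t_0=a(x_0)$, $A=f(t_0)\le c(x_0)$ and $B=g(t_0)\le c(y_0)$. Call an integer $t$ *good* if

$$f(t)\le A+H/8,\qquad g(t)\le B+H/8,\qquad f(t)+g(t)\le A+B+2\Delta.$$

Let $t_1<t_0<t_2$ be the nearest integers to $t_0$ that are not good. Then $t_1\ge-1$ and $t_2\le\beta+1$. Define

$$\bar f=\min\{f,A+H/8\},\qquad \bar g=\min\{g,B+H/8\}.$$

From here on the roles of $X$ and $Y$ are symmetric, under $t\mapsto\beta-t$.

*Case 1: Some chord of $\bar f$ or $\bar g$, over a subinterval of $[t_1,t_2]$ of length at least 1, is somewhere at least $\Delta$ above that function.*

By symmetry let it be a chord of $\bar f$. At such a place $\bar f<A+H/8$, so $\bar f=f$ there. The chord is therefore a cap of $X$ of depth at least $\Delta$, and by (6) its height is at most $H$. Take $T$ from Proposition 1, with any $x_1\in T$. Property (ii) is vacuous. The weight of each $x\in T$ is good, so a point of $Y$ attaining $g(a(x))$ is a partner.

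*Case 2: There is no such chord.*

Let $F$ and $G$ be the least concave functions on $[t_1,t_2]$ that majorize $\bar f$ and $\bar g$ at the integers. At these integers,

$$\bar f\le F<\bar f+\Delta,\qquad \bar g\le G<\bar g+\Delta.$$

Also $\bar f(t-1)-\bar f(t)<2\Delta$ for integers $t_1<t<t_2$, as the chord over $[t-\frac12,t+\frac12]$ shows.

At $t_0$ we have $F+G<A+B+2\Delta$. By concavity the same holds at an endpoint, which by symmetry we take to be $t_1$. Since $g(t_1)\le B$ and $t_1$ is not good, it follows that

$$f(t_1)>A+H/8.\tag{7}$$

Let $t_*$ be the least integer with $f(t_*)\le A+H/16$. Then $t_1<t_*\le t_0$, and some $x_1\in X$ has weight $t_*$ and cost $f(t_*)$. The bound on the jumps of $\bar f$ gives $f(t_*)>A+H/16-2\Delta$.

Let $\mu$ be the slope of a supporting line of $G$ at $t_*$. Then

$$g(t)\le g(t_*)+\mu(t-t_*)+\Delta\qquad\text{for integers }t_1\le t\le t_0.\tag{8}$$

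For integers $t_*\le t\le t_0$, the concavity of $F+G$ and the goodness of $t_*$ give

$$f(t)+g(t)\ge\min\{f(t_*)+g(t_*),\,A+B\}-2\Delta\ge f(t_*)+g(t_*)-4\Delta.$$

Subtracting (8), we obtain

$$f(t)\ge f(t_*)-\mu(t-t_*)-5\Delta\qquad\text{for integers }t_*\le t\le t_0.\tag{9}$$

Put $t=t_0$ in (9) and $t=t_1$ in (8). Using $H\ge448\Delta$ and (6), we get

$$\mu(t_0-t_*)\ge H/16-7\Delta\ge3H/64,\qquad \mu(t_*-t_1)\le H.\tag{10}$$

In particular $1/(b+2)\le\mu\le H$. Let $R$ be the largest power of 2 not exceeding $H/(4\Delta)$, so that $8\Delta R>H$. Applying (3) to $\mu(1+160\Delta/H)$ yields a pair $(\lambda,R)\in\Gamma(H)$ with

$$160\Delta\,\mu/H\le\lambda-\mu\le(160\Delta+2)\,\mu/H.\tag{11}$$

Let $T$ consist of the points of $X$ with weight in $(t_1,t_0]$ and $\lambda$-value at most that of $x_1$. For $x\in T$, let $y\in Y$ attain $g(a(x))$, which is at most $B$. By (8), (10) and (11),

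$$c(x+y)\le f(t_*)+g(t_*)+\Delta+(\lambda-\mu)(t_*-a(x))\le A+B+163\Delta+2.$$

This proves (i).

If $x\in T$ and $a(x)\ge t_*$, then (9) gives $(\lambda-\mu)(a(x)-t_*)\le5\Delta$. By (11), every $x\in T$ therefore has $\mu(a(x)-t_*)\le H/32$. After a move to $x'\in X$, (2) gives $\mu(a(x')-t_*)<3H/64$, and so $a(x')<t_0$ by (10). Thus $x'\notin T$ forces $a(x')\le t_1$. In that case (7) gives $c(x')>A+H/8\ge c(x_1)+H/16$. Q.E.D.

## III. The Algorithm

We first fix the scale of the costs. For nonnegative costs, let $M$ be the least number such that some feasible solution uses only costs at most $M$. For nonpositive costs, let $M$ be the largest $|c_j|$ used by any feasible solution. In either case $M$ can be found in $O(N\log N)$ steps, and $M\le|Z^*|\le KM$. The case $M=0$ is immediate.

Let $q\ge7$ be the least integer for which $U=2^{q-5}$ satisfies

$$165\Delta\lceil\log 2K\rceil\le\varepsilon U/8,\tag{12}$$

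and put $H=32U$. Then $q=O(\log(2K/\varepsilon))$ and $U=O(\varepsilon^{-1}q\log2K)$. For $i=0,\dots,\lceil\log K\rceil$ we multiply the original costs by $U/(2^{i+2}M)$ and run the algorithm below. We return the best solution recorded. In one of these runs,

$$U/8\le|Z^*|\le U/4.\tag{13}$$

The algorithm uses three operations on sets of points.

- To *thin* a set is to keep one lightest point in each cost interval $[i,i+1)$, $i$ an integer. Every point is then represented by one that is no heavier and costs less than 1 more.
- To *select* from a set, for a given $(\lambda,R)$, is to discard the points with $|c|>U$ and then keep one point of least $\lambda$-value in each *strip* $iR\le c<(i+1)R$.
- A *$(\lambda,R)$-pass* from $P$ through a list of multiple choice sets first selects from $P$. For each set $J$ of the list in turn, it then replaces the current set $C$ by the selection from $C+J$.

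In the following procedure, $P$ consists of partial solutions on the sets before $J_k$, and $S$ of partial solutions on the sets after $J_{k'}$. The initial call has $k=1$, $k'=K$ and $P=S=\{(0,0)\}$.

**Algorithm SPLIT$(k,k',P,S)$**

0. If $k=k'$, record the cheapest point of $P+J_k+S$ of weight at most $b$, if there is one, and return.
1. Let $h=\lfloor(k+k')/2\rfloor$. For every $(\lambda,R)\in\Gamma(H)$:

   (a) make a pass from $P$ through $J_k,\dots,J_h$;

   (b) make a pass from $S$ through $J_{h+1},\dots,J_{k'}$.
2. Let $P'$ and $S'$ be the thinned unions of the final sets obtained in (a) and (b) respectively.
3. Call SPLIT$(h+1,k',P',S)$ and SPLIT$(k,h,P,S')$.

**Theorem 1.** For integer data with nonnegative weights and costs of one sign, an $\varepsilon$-optimal solution of (MCK) can be found deterministically in $\tilde O((N/\varepsilon)\log(b+2))$ operations.

*Proof.* Every recorded solution is feasible, so it suffices to consider a run satisfying (13). Call an invocation at depth $i$ *successful* if $P+J_k+\dots+J_{k'}+S$ contains a feasible solution of cost at most $Z^*+165\Delta i$. The initial call is successful. We show that a successful call with $k<k'$ has a successful child. The depth is at most $\lceil\log K\rceil$, so by (12) and (13) some leaf then records an $\varepsilon$-optimal solution.

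Let $X$ and $Y$ consist of the points with $|c|\le U$ in

$$P+J_k+\dots+J_h\qquad\text{and}\qquad J_{h+1}+\dots+J_{k'}+S$$

respectively. Because the costs have one sign, every part of a feasible solution of cost at most $Z^*+U/8$ has $|c|\le U/2$. In particular, the solution witnessing success is $x_0+y_0$ with $x_0\in X$ and $y_0\in Y$.

The costs in each of $X$ and $Y$ span at most $U=H/32$. Thus Proposition 2 applies with $\beta=b$, and the exit described in its part (ii) is impossible. Suppose it yields $T\subseteq X$, the other case being symmetric. Each member of $T$ has a partner and hence has $|c|\le U/2$. Since $R\le U/2$, a move from $T$ to any point of $P+J_k+\dots+J_h$ stays in $X$, and therefore in $T$.

Write $x_1=p+j_k+\dots+j_h$, and follow the pass for the pair $(\lambda,R)$ supplied by the proposition. Replace $p$ by the selected point of its strip. Add $j_k$ to that point, replace the sum by the selected point of its strip, and continue in this way. At each stage, consider the total of the current partial sum and the terms not yet added. Every replacement is a $(\lambda,R)$-move of this total. By induction the total stays in $T$, and so none of the partial sums is discarded for having $|c|>U$.

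Hence the final set of the pass contains a member of $T$. With its partner, this member forms a feasible solution of cost at most $c(x_0+y_0)+164\Delta$. Thinning adds less than 1. So SPLIT$(h+1,k',P',S)$ is successful.

It remains to count operations. Apart from its initial selection, a pass spends $O(U/R)$ steps per variable. By (4), this totals $O(NUq^2L)$ on each level of the recursion.

The initial selections of a call are made together. The thinned set $P$ has $O(U)$ points, stored in order of cost. For each $R$, we construct the convex hull of the points in each strip, in $O(U)$ steps in all. This is Phase I of [17], applied strip by strip. As $\lambda$ increases, the point of least $\lambda$-value advances monotonically along the hull, so one scan per strip serves all $\lambda$. The same applies to $S$. The work per call is $O(Uq^2L)$, and there are fewer than $2K$ calls.

In Step 0 we delete dominated points from $P$ and $S$. One simultaneous scan of the two lists then handles each $j\in J_k$ in $O(U)$ steps. A run therefore takes $O(NUq^2L\log2K)$ operations, and there are $O(\log2K)$ runs. Q.E.D.

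## IV. Extension to Directed Graphs

In a graph with cycles there is no fixed sequence of stages to halve. We shrink instead the cost of the part of the path that is still undetermined.

Suppose for now that all arc costs are positive. Let each vertex $v$ carry two sets of points of nonnegative cost, the *source labels* $P(v)$ and the *sink labels* $S(v)$. A *route* is a triple $(p,Q,s)$ in which $Q$ is a possibly empty walk from some $u$ to some $v$, $p\in P(u)$, $s\in S(v)$, and $a(p+Q+s)\le b$. Its *cost* is $c(p+Q+s)$ and its *gap* is $c(Q)$.

New source labels are formed only by appending an arc to a source label, and new sink labels only by prepending an arc to a sink label. Each label keeps a pointer to its predecessor, so its walk can be recovered.

A *forward $(\lambda,R)$-pass* over a cost interval $I$ is the following form of Dijkstra's algorithm. For each vertex and strip, enqueue a source label of least $\lambda$-value among those with cost in $I$, if there is one. Then repeatedly extract a label of least $\lambda$-value. If no label has been retained for its vertex and strip, retain it and enqueue those of its one-arc extensions whose cost lies in $I$. Labels are extracted in nondecreasing order of $\lambda$-value, so the pass has the following property.

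(14) Let $x$ be a source label, or a one-arc extension of a retained label, with $c(x)\in I$. Then a $(\lambda,R)$-move leads from $x$ to a retained label at the same vertex.

A *backward pass* does the same with the sink labels in the reversed graph.

Put $U=2^{q-5}$ and $E=4000q\Delta$, where $q$ is any integer large enough that $E\le U/2$.

**Algorithm SHRINK**

0. Set $r=U$.
1. If $r<6000\Delta$, stop.
2. For each multiple $\theta$ of $r/64$ in $[0,2U]$ and each $(\lambda,R)\in\Gamma(2r)$, make a forward and a backward pass over $[\theta,\theta+2r]$.
3. Add all retained labels, and all their one-arc extensions, to the label sets. Delete labels of cost above $2U$ or weight above $b$, and thin each set.
4. Replace $r$ by $31r/32$ and go to 1.

**Proposition 3.** Suppose each vertex starts with at most one label of each kind. Then SHRINK takes $O(mUq^3L\log(mU))$ operations. If there is initially a route of cost at most $U$, there is finally a route of cost at most $U+E$ and gap at most $E$.

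*Proof.* There are at most $22q$ rounds, each with $O(U/r)$ intervals. A pass takes $O(m(r/R)\log(mU))$ steps. The initial queues are found by convex hulls, as in Theorem 1, from the $O(r)$ labels per vertex that lie in the interval. Summing with (4) gives the time bound.

For the second claim it suffices to prove the following. Suppose round $i$ starts with a route $(p,Q,s)$ of gap at most $r$ and cost at most $U+165\Delta(i-1)$. Then it ends with a route of gap at most $31r/32$ and cost at most $U+165\Delta i$.

All these costs are below $U+E\le2U$, so the deletions in Step 3 do not affect such routes. Thinning preserves the gap of a route and adds less than 2 to its cost. We therefore need only find, before thinning, a route with the required gap whose cost has risen by at most $164\Delta$.

If $Q$ is empty, the old route serves. Otherwise write $Q=Q_1eQ_2$, where $e$ is an arc and $c(Q_1),c(Q_2)\le r/2$. Let $\theta_1$ and $\theta_2$ be $c(p)$ and $c(s)$ rounded down to multiples of $r/64$.

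Let $X$ consist of all sums of a source label of cost at least $\theta_1$ and a walk from its vertex to the tail of $e$, with total cost at most $\theta_1+2r$. Define $Y$ likewise, using $\theta_2$, sink labels, and walks from the head of $e$. Both sets are finite because arc costs are positive. They contain $x_0=p+Q_1$ and $y_0=Q_2+s$ respectively, and

$$c(x_0+y_0)+c(e)-\theta_1-\theta_2\le r+r/32.\tag{15}$$

Hence Proposition 2 applies with $H=2r$ and $\beta=b-a(e)$. By symmetry, suppose it gives $x_1\in T\subseteq X$. Both $R$ and $164\Delta$ are at most $r/32$. By part (i) and (15), the members of $T$ cost at most $\theta_1+17r/16$. So no move from $T$ reaches a cost above $\theta_1+2r$.

Write $x_1$ as a source label of cost at least $\theta_1$ plus a walk $W$. Follow the forward $(\lambda,R)$-pass over $[\theta_1,\theta_1+2r]$. Using (14), replace the label by a retained one, absorb the next arc of $W$, replace again, and so on. Continue as long as the total of the current label and the unabsorbed part of $W$ lies in $T$. While it does, (14) applies, and each replacement moves the total to a point of $X$. There are two possible outcomes.

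(a) *The total never leaves $T$.* We then end with a retained label $x\in T$ at the tail of $e$. Write its partner as $y=Q'+s'$, with $c(s')\ge\theta_2$. Step 3 adds the label $x+e$. The route $(x+e,Q',s')$ has the required cost, and its gap is at most

$$c(y)-\theta_2\le c(y_0)+r/4-\theta_2\le r/2+r/64+r/4<31r/32.$$

(b) *Some replacement takes the total out of $T$.* Let $x=p'+W'\in T$ be the total just before this happens. Here $p'$ is the original label or the last retained one, and $W'$ is a final segment of $W$. By part (ii), $c(x)\ge c(x_1)+r/8-R$. Since $c(W')\le c(x_1)-\theta_1$, we get

$$c(p')\ge\theta_1+r/8-R.$$

Let $y=Q'+s'$ be the partner of $x$, with $c(s')\ge\theta_2$. The route $(p',W'eQ',s')$ has the required cost. By (15), its gap is

$$c(x+y)+c(e)-c(p')-c(s')\le r+r/32+164\Delta-r/8+R\le31r/32.$$

Q.E.D.

Once the gap is small, it is enough to close it within a constant factor.

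**Proposition 4.** Suppose every arc costs at least $\eta>0$, and each vertex has at most one label of each kind, all of cost zero. Given $\gamma\ge\eta$, there is a procedure taking $O(m\log(2m)\log(b+2)\log(2\gamma/\eta))$ operations that finds a route of gap at most $8\gamma$ whenever one of gap at most $\gamma$ exists.

*Proof.* Take for $q$ an absolute constant with $E\le U/2$. Run SHRINK with costs measured in units of $\gamma/U$. In the original units, all resulting labels cost at most $2\gamma$, and there is a route of gap at most $\gamma/2$.

Keep only a lightest label of each kind at each vertex, and reset the label costs to zero. A route with the same middle walk still exists, so we may repeat with $\gamma/2$ in place of $\gamma$.

Once the bound on the gap falls below $\eta$, there is a route whose walk is empty, and we find one by inspecting each vertex. Tracing back its two labels gives a route between two original labels. Its gap is at most $2(2\gamma+\gamma+\gamma/2+\cdots)=8\gamma$. Q.E.D.

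**Theorem 2.** In a directed graph with nonnegative integer weights and costs, an $\varepsilon$-optimal solution of a feasible single-pair instance of (RSP) can be found deterministically in $\tilde O((m/\varepsilon)\log(b+2))$ operations.

*Proof.* We first give a test which, for a given $Z>0$, returns a feasible path of cost at most $(1+\varepsilon/3)Z$ whenever $Z^*\le Z$.

Let $q\ge7$ be least with $U\ge40E/\varepsilon$, so that $U=\tilde O(1/\varepsilon)$. Scale the costs so that $Z=U-1$, and add $1/n$ to the cost of every arc. Give $\sigma$ the source label $(0,0)$ and $\tau$ the sink label $(0,0)$, and run SHRINK. If $Z^*\le Z$, there is initially a route of cost at most $U$. By Proposition 3 there is finally a route $(p,Q,s)$ of cost at most $U+E$ and gap at most $E$.

For each multiple $\theta$ of $E$ in $[0,U+E]$, form the following instance. At each vertex keep a lightest source label of cost at most $\theta+E$, and a lightest sink label of cost at most $U+E-\theta$. Reset their costs to zero, and apply Proposition 4 with $\gamma=E$ and $\eta=1/n$.

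For $\theta=E\lfloor c(p)/E\rfloor$, the walk $Q$ gives a route in this instance. We therefore obtain a walk from $\sigma$ to $\tau$ of weight at most $b$ and cost at most

$$(\theta+E)+(U+E-\theta)+8E=U+10E\le(1+\varepsilon/3)(U-1).$$

Deleting cycles and removing the added costs gives the required path. If no such path is produced, the test reports failure, which certifies $Z^*>Z$. By Propositions 3 and 4, the test takes $\tilde O((m/\varepsilon)\log(b+2))$ operations.

Let $M\ge0$ be the least number such that some feasible path uses only arcs of cost at most $M$. It is found by $O(\log 2m)$ shortest path computations, and $M\le Z^*\le nM$. If $M=0$ we are done.

Otherwise put $Z_i=M(1+i\varepsilon/3)$ for $0\le i\le\lceil3n/\varepsilon\rceil$. The test succeeds at the last value. Bisection, with $O(\log(n/\varepsilon))$ tests, finds an $i$ such that the test succeeds at $Z_i$ and either $i=0$ or it fails at $Z_{i-1}$. In both cases $Z_i\le(1+\varepsilon/3)Z^*$. The path found at $Z_i$ thus costs at most $(1+\varepsilon/3)^2Z^*\le(1+\varepsilon)Z^*$. Q.E.D.

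We have not tried to reduce the constants or the logarithmic factors. The factor $\log(b+2)$ in (1) arises only from the range of multipliers in $\Gamma(H)$. Whether it can be removed while keeping the nearly linear dependence on $1/\varepsilon$ is left open.
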